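# A short proof of strong convergence for a system of variational inequalities with equilibrium, minimization and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Plubtieng, Wong and Yao studied a hybrid steepest-descent viscosity iteration in a real Hilbert space for a system of variational inequalities with four kinds of constraints. They proved strong convergence when a common solution exists, the parameters satisfy certain control conditions, and the difference of two of the generated sequences tends to zero. We give a short proof based on one estimate for the distance to a solution. It needs no preliminary proof of boundedness or asymptotic regularity and no division into cases. The assumption on the generated sequences and the conditions on successive differences of the step sizes turn out to be unnecessary. For summable viscosity parameters, the same estimate gives their weak convergence theorem.

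*2010 Mathematics Subject Classification.* 47H09, 47J20, 47J25.

*Key words and phrases.* System of variational inequalities, generalized mixed equilibrium problem, viscosity approximation, averaged mapping, $W$-mapping.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the nearest point projection onto $C$. A mapping $B$ is $\delta$-inverse-strongly monotone ($\delta$-ism), where $\delta>0$, if
$$\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2$$
on its domain. A bounded linear operator $V$ is $\bar\gamma$-strongly positive, where $\bar\gamma>0$, if $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Given $\Theta:C\times C\to\mathbf R$ and $\varphi:C\to\mathbf R\cup\{+\infty\}$, the generalized mixed equilibrium problem of Peng and Yao [11] asks for $x\in C$ such that
$$\Theta(x,z)+\varphi(z)-\varphi(x)+\langle Bx,z-x\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$
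Its solution set is $\mathrm{GMEP}(\Theta,\varphi,B)$. For $\Theta=0$ and $\varphi=0$ this is the solution set $\mathrm{VI}(C,B)$ of a variational inequality. If also $B=\nabla f$ with $f$ convex, it is the set $\Gamma$ of minimizers of $f$ over $C$.

We call $(\Theta,\varphi)$ *admissible* if $\varphi$ is proper, convex and lower semicontinuous, if for all $x,y,z\in C$

- (A1) $\Theta(x,x)=0$,
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$,
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$,
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous,

and if one of the following holds:

- (B1) given $x\in H$ and $r>0$, some $y\in C$ satisfies $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set;
- (B2) $C$ is bounded.

For an admissible pair, $x\in H$ and $r>0$, there is exactly one $u\in C$ with $\varphi(u)<\infty$ and
$$\Theta(u,z)+\varphi(z)-\varphi(u)+\tfrac1r\langle u-x,z-u\rangle\ge0,\quad\forall z\in C;\tag{1.2}$$
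see [9, 11]. This defines the resolvent $T_r^{(\Theta,\varphi)}x=u$. The pair $(0,0)$ is admissible, with resolvent $P_C$.

For $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, the general system of variational inequalities (GSVI) asks for $x,y\in C$ such that
$$\langle\nu_1F_1y+x-y,z-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,z-y\rangle\ge0,\quad\forall z\in C.$$
As Ceng, Wang and Yao [8] observed, this says that $y=P_C(I-\nu_2F_2)x$ and that $x$ belongs to the fixed point set $\mathrm{GSVI}(G)$ of
$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2):C\to C.$$

A sequence of nonexpansive mappings $S_k:H\to H$, with weights $\lambda_k\in(0,1)$, is handled through the $W$-mappings of Shimoji and Takahashi [12]:
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{1.3}$$

In 2015, Ceng, Plubtieng, Wong and Yao [7] treated all these problems together by the iteration
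$$\begin{cases}
u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}B_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}B_1)x_n,\\
v_n=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\
y_n=\alpha_n\gamma Qv_n+(I-\alpha_n\mu F)W_nGv_n,\\
x_{n+1}=s_n\gamma Qx_n+\beta_nx_n+((1-\beta_n)I-s_nV)T_ny_n.
\end{cases}\tag{1.4}$$
Here $\nabla f$ is $L$-Lipschitz, $0<\theta_n<2/L$, and $s_n$ and $T_n$ are defined, following Xu [16], by
$$s_n=\frac{2-\theta_nL}{4}\in\Big(0,\frac12\Big),\qquad P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n.\tag{1.5}$$
Their main result [7, Theorem 3.1] is that $\{x_n\}$ converges strongly to a common solution. It assumes the hypotheses of Theorem 3.1 below and the further ones listed in Remark 3.2, among them $\|x_n-y_n\|\to0$. The proof has some forty numbered displays. It bounds the iterates, compares consecutive operators to get $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma, and then analyzes each type of constraint separately.

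We know of no other proof of that theorem, but shorter arguments exist for related iterations. Aoyama and Kimura [1], Aoyama and Kohsaka [2], and Aoyama and Toyoda [3] prove abstract convergence theorems for sequences of mappings. The closest work is that of Sulaver [14], who treats a viscosity scheme built from one equilibrium resolvent, $G$ and $W_n$. That paper already dispenses with difference conditions on the parameters, with the limit of the $W_n$, and with the bound $\sup_k\lambda_k<1$. The proofs in [3, 14] first establish boundedness. They then deal with the possible non-monotonicity of the distance to the solution in the manner of Maingé [10], and they reach modified iterations by comparison with a second sequence.

Our proof omits these three stages. We derive one estimate, (3.3), directly for (1.4) and without knowing that the iterates are bounded. On any subsequence that could obstruct convergence, this estimate forces both boundedness and a vanishing residual, which leads to a contradiction.

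The ingredients are known, and our contribution is their arrangement. The lemmas of Section 2 are standard facts about averaged mappings (see [5]), which we prove for completeness. Passing from the residual of a composition to the residuals of its factors goes back to Bruck and Reich [6]; for $W$-mappings, [14, Theorem 3.1] gives a quantitative form. Our last step uses the scalar recursion of Xu [15], with the squared residual divided by $s_n$ kept in the remainder. That device appears in [13, Lemma 2.2], where a bound is assumed in advance, and it is familiar from work on split feasibility problems (compare [17]).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\mathrm{Fix}(R)$ for the fixed point set of $R$. In this section $E$ is either $C$ or $H$.

Besides the definition of the resolvent and basic Hilbert space theory, we use two classical facts. The fixed point set of a nonexpansive mapping $E\to H$ is closed and convex [5]. If $f:H\to\mathbf R$ is convex and Fréchet differentiable with $L$-Lipschitz gradient, then $\nabla f$ is $\frac1L$-ism (Baillon and Haddad [4]). We also recall the identity
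$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

Say that $R:E\to H$ has *descent constant* $c\ge0$ if
$$\|Rx-Ry\|^2\le\|x-y\|^2-c\|(x-Rx)-(y-Ry)\|^2,\quad\forall x,y\in E.\tag{2.2}$$
Expanding the square shows that this holds exactly when $I-R$ is $\frac{1+c}2$-ism. The case $c=0$ is nonexpansiveness. If two mappings have descent constant $c$, their composition has descent constant $c/2$, because $\|d\|^2+\|d'\|^2\ge\frac12\|d+d'\|^2$.

By (2.1) and downward induction on $k$, the mapping $U_{n,k}$ has descent constant $(1-\lambda_k)/\lambda_k$ for $k\le n$. It also fixes every common fixed point of the $S_j$.

**Lemma 2.1** (Browder's demiclosedness principle). *Let $R:E\to H$ be nonexpansive. If $z_n\in E$, $z_n\rightharpoonup w$ and $z_n-Rz_n\to0$, then $Rw=w$.*

*Proof.* The sequence is bounded, $w\in E$, and $\|z_n-Rw\|\le\|z_n-w\|+o(1)$. Hence
$$\|w-Rw\|^2=\lim_{n\to\infty}\big(\|z_n-Rw\|^2-\|z_n-w\|^2\big)\le0.\qquad\square$$

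The next lemma covers the equilibrium, variational inequality and minimization steps at once.

**Lemma 2.2.** *Let $(\Theta,\varphi)$ be admissible, let $B:E\to H$ be $\delta$-ism, and put $J_r=T_r^{(\Theta,\varphi)}(I-rB)$ for $0<r<2\delta$.*

(a) *$\mathrm{Fix}(J_r)=\mathrm{GMEP}(\Theta,\varphi,B)$.*

(b) *$I-J_r$ is $(1-\frac r{4\delta})$-ism. Equivalently, $J_r$ has descent constant $1-\frac r{2\delta}$.*

(c) *Let $r_n\in(0,2\delta)$ with $\inf_n r_n>0$. If $z_n\in E$, $z_n\rightharpoonup w$ and $z_n-J_{r_n}z_n\to0$, then $w\in\mathrm{GMEP}(\Theta,\varphi,B)$.*

*Proof.* By (1.2), the point $u=J_rx$ is characterized by
$$\Theta(u,z)+\varphi(z)-\varphi(u)+\Big\langle Bx+\frac{u-x}r,z-u\Big\rangle\ge0,\quad\forall z\in C.$$
For $u=x$ this is (1.1), which proves (a). Now let $v=J_ty$. Test the inequality for $u$ at $v$ and the inequality for $v$ at $u$. Adding them and using (A2) gives
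$$\Big\langle\frac{x-u}r-\frac{y-v}t-(Bx-By),\,u-v\Big\rangle\ge0.\tag{2.3}$$

For (b), take $t=r$ and put $h=x-y$, $d=(x-u)-(y-v)$ and $b=Bx-By$. Then (2.3) reads $\langle d-rb,h-d\rangle\ge0$. Using $\langle b,h\rangle\ge\delta\|b\|^2$ and completing the square, we get
$$\langle d,h\rangle\ge\|d\|^2+r\delta\|b\|^2-r\langle b,d\rangle\ge\Big(1-\frac r{4\delta}\Big)\|d\|^2.$$

For (c), take $y=x$ and put $e=x-J_rx$ and $e'=x-J_tx$. Then (2.3) reads $\langle\frac tr e-e',e'-e\rangle\ge0$. So $\|e'\|^2\le(1+\frac tr)\langle e,e'\rangle$, and therefore
$$\|x-J_tx\|\le\Big(1+\frac tr\Big)\|x-J_rx\|.\tag{2.4}$$
With $t=r_1$, $r=r_n$ and $x=z_n$, this gives $z_n-J_{r_1}z_n\to0$. Since $J_{r_1}$ is nonexpansive by (b), Lemma 2.1 and (a) finish the proof. $\square$

## 3. Strong convergence for the constrained GSVI

Let $M,N$ be positive integers. We make the following assumptions on the data in (1.4).

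- **(H1)** For $1\le k\le M$, the pair $(\Theta_k,\varphi_k)$ is admissible and $B_k:H\to H$ is $\mu_k$-ism. For $1\le i\le N$, $A_i:H\to H$ is $\eta_i$-ism. For $j=1,2$, $F_j:C\to H$ is $\zeta_j$-ism and $0<\nu_j<2\zeta_j$.
- **(H2)** The function $f$ is convex and Fréchet differentiable on $H$ with $L$-Lipschitz gradient, and $0<\theta_n<2/L$. (For $f$ given only on $C$, see Remark 3.3.)
- **(H3)** For every $k\ge1$, $S_k:H\to H$ is nonexpansive and $0<\lambda_k<1$.
- **(H4)** $F:H\to H$ is Lipschitz, $Q:H\to H$ is $l$-Lipschitz, and $V$ is a $\bar\gamma$-strongly positive bounded linear operator. The constants $\mu,\gamma$ are real, with $0\le\gamma l<\bar\gamma$.
- **(H5)** The common solution set is nonempty:
$$\Omega=\bigcap_{k=1}^\infty\mathrm{Fix}(S_k)\cap\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,B_k)\cap\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\cap\mathrm{GSVI}(G)\cap\Gamma\ne\emptyset.$$

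**Theorem 3.1.** *Assume (H1)–(H5). Let $x_1\in H$, let $\alpha_n,\beta_n\in[0,1]$, and define $\{x_n\}$ and $\{y_n\}$ by (1.4) and (1.5). Suppose that*

(i) *$s_n\to0$, $\sum_ns_n=\infty$ and $\alpha_n/s_n\to0$;*

(ii) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

(iii) *for each $k$ and $i$, the sequences $\{r_{k,n}\}_n$ and $\{\lambda_{i,n}\}_n$ lie in compact subintervals of $(0,2\mu_k)$ and $(0,2\eta_i)$, respectively.*

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique $x^*\in\Omega$ satisfying*
$$\langle(\gamma Q-V)x^*,p-x^*\rangle\le0,\quad\forall p\in\Omega.\tag{3.1}$$

*Proof.* Put $D=V-\gamma Q$ and $\sigma=\bar\gamma-\gamma l>0$. The mapping $D$ is Lipschitz, and
$$\langle Dx-Dy,x-y\rangle\ge\sigma\|x-y\|^2.\tag{3.2}$$
By Lemma 2.2, $\Omega$ is an intersection of fixed point sets of nonexpansive mappings, so it is closed and convex. For small $t>0$ the mapping $P_\Omega(I-tD)$ is a contraction, and its fixed point is the unique solution $x^*$ of (3.1).

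By Lemma 2.2(b) with $\delta=1/L$, the mapping $(1-s_n)(I-T_n)=I-P_C(I-\theta_n\nabla f)$ is $(\frac12+s_n)$-ism. Since $(1-s_n)(\frac12+s_n)\ge\frac12$, the mapping $I-T_n$ is $\frac12$-ism. Thus $T_n$ is nonexpansive. It fixes $\Omega$ pointwise by Lemma 2.2(a).

Let $m=M+N+2$. Starting from $z_{0,n}=x_n$, apply in turn the $M$ equilibrium steps, the $N$ projection steps, $G$ and $W_n$, and call the resulting points $z_{1,n},\dots,z_{m,n}$. Thus $z_{m-2,n}=v_n\in C$ and $z_{m,n}=W_nGv_n$. By Section 2 and (iii), these $m$ mappings fix $\Omega$ pointwise and have a common descent constant $c>0$ independent of $n$. By (ii), we may decrease $c$ so that $\beta_n(1-\beta_n)\ge2c$ for all large $n$. Finally, define the residual
$$d_n=x_n-T_ny_n.$$

**Step 1.** *Fix $p\in\Omega$ and put $a_n=\|x_n-p\|^2$. There is a constant $K>0$ such that, for all large $n$,*
$$a_{n+1}\le a_n-c\|d_n\|^2-2s_n\langle Dx_n,x_n-p\rangle+K(\alpha_n+s_n^2)(1+a_n).\tag{3.3}$$

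Write $\rho_n=(1+a_n)^{1/2}$. All implied constants below are independent of $n$. Since $\|z_{j,n}-p\|\le\|x_n-p\|$ for every $j$, and $Q$ and $F$ are Lipschitz,
$$\|y_n-z_{m,n}\|=\alpha_n\|\gamma Qv_n-\mu Fz_{m,n}\|=O(\alpha_n\rho_n).\tag{3.4}$$
Summing (2.2) with $y=p$ over the $m$ mappings and using (3.4), we obtain
$$\|T_ny_n-p\|^2\le\|y_n-p\|^2\le a_n-c\sum_{j=1}^m\|z_{j,n}-z_{j-1,n}\|^2+O(\alpha_n\rho_n^2).\tag{3.5}$$

The last line of (1.4) can be written as
$$x_{n+1}=q_n-s_n(Dx_n-Vd_n),\qquad q_n=\beta_nx_n+(1-\beta_n)T_ny_n=x_n-(1-\beta_n)d_n.$$
By (2.1) and (3.5), $\|q_n-p\|^2\le a_n-2c\|d_n\|^2+O(\alpha_n\rho_n^2)$. The vectors $x_n-p$, $d_n$ and $Dx_n$ all have norm $O(\rho_n)$. Expanding $\|x_{n+1}-p\|^2$ therefore gives
$$a_{n+1}\le a_n-2c\|d_n\|^2-2s_n\langle Dx_n,x_n-p\rangle+O(s_n\rho_n\|d_n\|)+O\big((\alpha_n+s_n^2)\rho_n^2\big).$$
By Young's inequality, the term $O(s_n\rho_n\|d_n\|)$ is at most $c\|d_n\|^2+O(s_n^2\rho_n^2)$. This proves (3.3).

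**Step 2.** *If $x_n\rightharpoonup w$ and $d_n\to0$ along a subsequence, then $w\in\Omega$.*

Fix $p\in\Omega$ and take all limits along the subsequence. There $\rho_n$ is bounded, $\alpha_n\to0$, and $a_n-\|T_ny_n-p\|^2\to0$. Hence the sum in (3.5) tends to zero. Together with (3.4), this shows that each of
$$z_{1,n},\ \dots,\ z_{m,n},\ y_n,\ T_ny_n$$
differs from $x_n$ by a vector tending to zero in norm. By (1.5), so does $P_C(I-\theta_n\nabla f)y_n$, and $\theta_n\to2/L$. Lemma 2.2(c) now places $w$ in every $\mathrm{GMEP}(\Theta_k,\varphi_k,B_k)$, in every $\mathrm{VI}(C,A_i)$, and in $\Gamma$. Lemma 2.1, applied to $v_n$, gives $Gw=w$.

It remains to treat the $S_k$. Put $g_n=Gv_n$. We show by induction on $k$ that $g_n-U_{n,k}g_n\to0$. The case $k=1$ is $z_{m-1,n}-z_{m,n}\to0$. Assume the claim for $k$, and put $h_n=U_{n,k+1}g_n$ for $n>k$. By (1.3),
$$g_n-S_kh_n=\lambda_k^{-1}(g_n-U_{n,k}g_n)\to0.$$
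So (2.2) for $U_{n,k+1}$ gives
$$\frac{1-\lambda_{k+1}}{\lambda_{k+1}}\|g_n-h_n\|^2\le\|g_n-p\|^2-\|h_n-p\|^2\le\|g_n-p\|^2-\|S_kh_n-p\|^2\to0.$$
This is the claim for $k+1$. It also shows that $h_n\rightharpoonup w$ and $h_n-S_kh_n\to0$, so $S_kw=w$ by Lemma 2.1. Thus $w\in\Omega$.

**Step 3.** *The sequences $\{x_n\}$ and $\{y_n\}$ converge to $x^*$.*

Take $p=x^*$ in Step 1 and put $\varepsilon_n=K(\alpha_n/s_n+s_n)$, which tends to zero by (i). By (3.2) and (3.3), for large $n$,
$$a_{n+1}\le(1-\sigma s_n)a_n+s_nb_n,\tag{3.6}$$
where
$$b_n=\varepsilon_n(1+a_n)-\sigma a_n-\frac{c\|d_n\|^2}{s_n}-2\langle Dx^*,x_n-x^*\rangle.$$

We claim that $\limsup_nb_n\le0$. Otherwise $b_n\ge\varepsilon$ along a subsequence, for some $\varepsilon>0$. Once $\varepsilon_n\le\frac12\min\{\varepsilon,\sigma\}$, the terms of this subsequence satisfy
$$\frac\varepsilon2+\frac\sigma2a_n+\frac{c\|d_n\|^2}{s_n}\le-2\langle Dx^*,x_n-x^*\rangle\le2\|Dx^*\|\sqrt{a_n}.\tag{3.7}$$
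The second term on the left shows that $a_n$ is bounded along the subsequence. The third then shows that $\|d_n\|^2=O(s_n)\to0$ along it. A further subsequence of $\{x_n\}$ converges weakly, and its limit $w$ lies in $\Omega$ by Step 2. The first term in (3.7) now gives $\langle Dx^*,w-x^*\rangle\le-\varepsilon/4$, which contradicts (3.1). This proves the claim.

Given any $\varepsilon>0$, we therefore have $b_n\le\sigma\varepsilon$ and $\sigma s_n<1$ for all large $n$. For these $n$, (3.6) yields
$$a_{n+1}-\varepsilon\le(1-\sigma s_n)(a_n-\varepsilon).$$
Since $\sum_ns_n=\infty$, iteration gives $\limsup_na_n\le\varepsilon$. Hence $x_n\to x^*$, and $y_n\to x^*$ by (3.5). $\square$

**Remark 3.2.** Theorem 3.1 contains [7, Theorem 3.1], which assumes in addition that

- $\|x_n-y_n\|\to0$;
- $r_{k,n+1}-r_{k,n}\to0$ and $\lambda_{i,n+1}-\lambda_{i,n}\to0$ for all $k$ and $i$;
- $\sup_k\lambda_k<1$, and $\alpha_n,\beta_n>0$;
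- $F$ is $\eta$-strongly monotone and, with $\kappa$ its Lipschitz constant, $0<\mu<2\eta/\kappa^2$ and $\gamma l<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

The first of these is now a consequence of the theorem.

**Remark 3.3.** In [7] the function $f$ is introduced on $C$, but (1.4) evaluates $\nabla f$ at $y_n$, which need not lie in $C$. This is why (H2) is stated on $H$. One may instead keep $f$ on $C$, presuppose $y_n\in C$ so that the iteration is defined, and take $T_n$ to be nonexpansive on $C$, as the statement in [7] specifies.

The proof covers that reading too, with $E=C$. Inverse strong monotonicity of $\nabla f$ served only to make $T_n$ and $P_C(I-\theta_n\nabla f)=s_nI+(1-s_n)T_n$ nonexpansive. Lemma 2.2(a) and (2.4) use no property of $B$.

## 4. Weak convergence for the constrained GSVI

Steps 1 and 2 use condition (i) only through $s_n\to0$ and $\alpha_n\to0$. They therefore also give [7, Theorem 4.1], again without the assumption $\|x_n-y_n\|\to0$.

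**Theorem 4.1.** *In Theorem 3.1, replace (i) by $\sum_n(s_n+\alpha_n)<\infty$ and keep the other hypotheses. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Fix $p\in\Omega$. Since $|\langle Dx_n,x_n-p\rangle|=O(1+a_n)$, estimate (3.3) gives, for large $n$,
$$1+a_{n+1}\le(1+\xi_n)(1+a_n)-c\|d_n\|^2,$$
where $\xi_n\ge0$ and $\sum_n\xi_n<\infty$. Thus $(1+a_n)/\prod_{k<n}(1+\xi_k)$ is eventually nonincreasing. The product converges, so $a_n$ converges, and then $d_n\to0$. In particular $\{x_n\}$ is bounded, and its weak cluster points lie in $\Omega$ by Step 2.

We finish with Opial's argument. If $w$ and $w'$ are weak cluster points, then $\|x_n-w\|^2-\|x_n-w'\|^2$ converges, and hence so does $\langle x_n,w-w'\rangle$. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$, so $w=w'$. $\square$
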